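# A Short Proof of Strong Duality for Joint Chance Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon optimal control of a Markov system on a Borel state space under a joint chance constraint. The input set is compact, the costs are non-negative, and the costs and transition probabilities are continuous in the input. The main theorem of Schmid, Fochesato, Li, Sutter and Lygeros states that if there is a smallest Lagrange multiplier for which some minimizer of the Lagrangian is safe enough, then this multiplier yields an optimal policy. We give a short proof by Dynamic Programming alone. The same argument shows that the smallest such multiplier exists whenever any does, that the duality gap is then zero, and that it suffices to mix two deterministic policies which are Markov in the state and one safety bit.

**Index Terms:** Stochastic Optimal Control, Joint Chance Constraints, Dynamic Programming, Lagrangian Duality.

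## I. Introduction

A joint chance constraint asks that a whole trajectory stay in a safe set with probability at least $\alpha$. A natural way to enforce it is to put a price $\lambda$ on failure and solve the unconstrained problem that results. Ono et al. [2] did so after relaxing the constraint by Boole's inequality. Schmid et al. [1] avoid the relaxation with a binary state that records whether the system has been safe so far. Their main result [1, Theorem 3.9] is that the smallest price producing a sufficiently safe policy, if there is one, also produces an optimal policy.

The proof in [1] uses the equivalence of mixed and stochastic causal policies [3], the convexity of the set of cost–safety pairs, the attainability of optimal mixed policies, a monotonicity lemma and a supporting line of the Pareto front. It also starts from an optimal policy for the constrained problem, whose existence is not established there. That existence is the real difficulty: Section V shows that convexity, attainability and monotonicity alone do not imply the theorem. The follow-up paper [4] mixes the safest and the cheapest minimizer of the Lagrangian, and relies on [1] for optimality. Cordiano et al. [5] prove a zero duality gap for an infinite-horizon version under Slater's condition, by an argument that concerns optimal values only.

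Optimal mixtures are well known in the theory of constrained Markov decision processes, which goes back at least to Frid [6]. On Borel spaces they are obtained from compactness of sets of strategic or occupation measures, followed by an analysis of extreme points [7]–[9]. That theory also covers several constraints and infinite horizons. Closer to our argument is the method of Beutler and Ross [10] and Sennott [11], who approach the critical price from both sides and mix two limiting policies. They work on finite or countable state spaces, where a sequence of deterministic policies has a pointwise convergent subsequence. This fails on general Borel spaces.

We keep the outline of [10], [11], but never take a limit of policies or of measures. The argument has three parts.

(i) **Regret is a cost.** The suboptimality of a policy is the expected sum of non-negative stage costs (Lemma 3.1).

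(ii) **Regret can be penalized.** Giving these stage costs infinite weight turns a sequence of nearly optimal policies into an optimal deterministic Markov policy, and preserves a bound on any second criterion (Lemma 3.2).

(iii) **Two policies suffice.** Under the assumptions of [1], and if some price produces a sufficiently safe policy, applying (ii) on each side of the critical price gives an optimal mixture (Theorem 3.4).

The identity in (i) is the classical use of the discrepancy function [12], and the exchange of a minimum with a monotone limit in (ii) is standard [12], [13]. Our contribution is their combination in Lemma 3.2, which we have not seen used for this purpose. Beyond basic measure theory, the only result we import is a measurable selection theorem that [1] also uses.

**Notation.** We write $[N]=\{0,\dots,N\}$, and $\mathbb 1_{\mathcal A}$ is the indicator of $\mathcal A$. Arithmetic in $[0,\infty]$ follows the convention $\infty\cdot 0=0$.

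## II. Preliminaries and Problem Formulation

**Markov Decision Processes.** The model is that of [1]. The state space $\mathcal X$ and the input space $\mathcal U$ are non-empty Borel subsets of Polish spaces. From a fixed $x_0$, the state evolves as $x_{k+1}\sim T(\cdot\,|\,x_k,u_k)$ for a Borel stochastic kernel $T$. The stage costs $\ell_k:\mathcal X\times\mathcal U\to\mathbb R_{\ge0}$, $k\in[N-1]$, the terminal cost $\ell_N:\mathcal X\to\mathbb R_{\ge 0}$ and the safe set $\mathcal A\subseteq\mathcal X$ are Borel. The costs may be unbounded. As in [1], we put
$$b_k=\prod_{j=0}^k\mathbb 1_{\mathcal A}(x_j),\qquad s_k=(x_k,b_k)\in\mathcal S=\mathcal X\times\{0,1\}.$$

We use three classes of policies.

- A *stochastic causal* policy, in $\Pi$, draws $u_k$ from a Borel kernel given the history $(x_0,u_0,\dots,x_k)$.
- A *deterministic Markov* policy, in $\Pi_{\rm dm}$, applies $u_k=\mu_k(s_k)$ for Borel maps $\mu_k:\mathcal S\to\mathcal U$.
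- A *mixed* policy, in $\Pi_{\rm mix}$, draws a deterministic causal policy at time zero and follows it. Its trajectory law is the corresponding average of trajectory laws.

Thus $\Pi_{\rm dm}\subseteq\Pi\cap\Pi_{\rm mix}$. The word *policy* means any member of $\Pi\cup\Pi_{\rm mix}$. For Borel $\varphi:\mathcal S\to[0,\infty]$ and $s=(x,b)$, let
$$T\varphi(s,u)=\int_{\mathcal X}\varphi\big(y,b\,\mathbb 1_{\mathcal A}(y)\big)\,T(dy\,|\,x,u).$$
Then
$$\mathbb E^\pi[\varphi(s_{k+1})]=\mathbb E^\pi[T\varphi(s_k,u_k)]\tag{1}$$
holds on $\Pi$ by construction, and on $\Pi_{\rm mix}$ by averaging.

**Dynamic Programming.** The standing assumption of [1] is in force throughout Sections II–IV.

**Assumption 1.** The set $\mathcal U$ is compact. The maps $u\mapsto T(B\,|\,x,u)$ and $u\mapsto\ell_k(x,u)$ are continuous for all $x\in\mathcal X$, all Borel $B\subseteq\mathcal X$ and all $k\in[N-1]$.

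Call $f:\mathcal S\times\mathcal U\to[0,\infty]$ *regular* if it is Borel and lower semicontinuous in $u$. Sums, positive multiples and increasing limits of regular functions are regular. Every $T\varphi$ is regular: it is Borel and continuous in $u$ when $\varphi$ is simple, and the general case follows by monotone convergence. We use the following selection theorem ([14, Corollary 1], applied to $\arctan f$).

> If $f$ is regular, there is a Borel map $\mu:\mathcal S\to\mathcal U$ with $f(s,\mu(s))=\min_{u\in\mathcal U}f(s,u)$ for all $s$. In particular, this minimum is a Borel function of $s$.

A *criterion* is a function of the policy of the form
$$F(\pi)=\mathbb E^\pi\Big[f_N(s_N)+\sum_{k=0}^{N-1}f_k(s_k,u_k)\Big],$$
with $f_0,\dots,f_{N-1}$ regular and $f_N:\mathcal S\to[0,\infty]$ Borel. Its infimum over all policies is $F^\star\in[0,\infty]$. Its Dynamic Programming (DP) recursion is
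$$J_N=f_N,\qquad Q_k=f_k+TJ_{k+1},\qquad J_k(s)=\min_{u\in\mathcal U}Q_k(s,u).\tag{2}$$
By backward induction and the selection theorem, each $Q_k$ is regular, each $J_k$ is Borel, and the minimum is attained by a Borel map $\mu_k$.

**Problem Formulation.** The cost and the safety of a policy are
$$C(\pi)=\mathbb E^\pi\Big[\ell_N(x_N)+\sum_{k=0}^{N-1}\ell_k(x_k,u_k)\Big],\qquad V(\pi)=\mathbb E^\pi[b_N].$$
Each of $C$, $V$ and $1-V$ is a criterion. Given $\alpha\ge0$, the joint chance constrained problem is
$$\inf_{\pi\in\Pi}\ C(\pi)\quad\text{subject to}\quad V(\pi)\ge\alpha.\tag{3}$$

## III. Joint Chance Constrained Dynamic Programming

### A. Lagrangian Dual Framework

For $\lambda\ge0$, consider the criterion $L_\lambda=C+\lambda(1-V)$, and call $\pi$ *$\lambda$-optimal* if $L_\lambda(\pi)=L_\lambda^\star$. The dual function of (3) is
$$q(\lambda)=\inf_\pi\big\{C(\pi)+\lambda(\alpha-V(\pi))\big\}=L_\lambda^\star-\lambda(1-\alpha).$$
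Its definition gives weak duality:
$$q(\lambda)\le C(\pi)\qquad\text{whenever }\lambda\ge0\text{ and }V(\pi)\ge\alpha.\tag{4}$$

### B. Bilevel Framework

The bilevel problem of [1] is
$$\min_{\lambda\ge0}\ \lambda\quad\text{subject to}\quad\text{some $\lambda$-optimal $\pi\in\Pi_{\rm mix}$ has }V(\pi)\ge\alpha.\tag{5}$$
In [1], $\lambda$-optimal mixed policies are defined as minimizers of $C-\lambda V$ over $\Pi_{\rm mix}$. The two definitions agree, because $C-\lambda V=L_\lambda-\lambda$ and, by the next lemma, $L_\lambda^\star$ is attained in $\Pi_{\rm dm}$.

#### 1) Attainability of Optimal Deterministic Policies

**Lemma 3.1 (Regret Identity).** *For every criterion $F$, the infimum $F^\star$ equals $J_0(s_0)$ and is attained in $\Pi_{\rm dm}$. Moreover, $F=F^\star+R$ for a criterion $R$ with zero terminal cost.*

*Proof.* Put $r_k(s,u)=Q_k(s,u)-J_k(s)$ if $J_k(s)<\infty$, and $r_k(s,u)=0$ otherwise. Then $r_k$ is regular, $r_k(s,\mu_k(s))=0$, and $f_k+TJ_{k+1}=J_k+r_k$ everywhere. By (1), every policy satisfies
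$$\mathbb E^\pi[f_k(s_k,u_k)+J_{k+1}(s_{k+1})]=\mathbb E^\pi[J_k(s_k)+r_k(s_k,u_k)].$$
Substitute this into the definition of $F(\pi)$ for $k=N-1,\dots,0$ in turn. No subtraction is involved, so infinite values do no harm. The result is
$$F(\pi)=J_0(s_0)+R(\pi),\qquad R(\pi)=\mathbb E^\pi\Big[\sum_{k=0}^{N-1}r_k(s_k,u_k)\Big].$$
Finally, $R\ge0$, and $R$ vanishes at $(\mu_0,\dots,\mu_{N-1})\in\Pi_{\rm dm}$. ∎

**Lemma 3.2 (Attainability in the Limit).** *Let $F$ and $G$ be criteria and let $c<\infty$. If there are policies $\pi_n$ with $F(\pi_n)\to F^\star$ and $G(\pi_n)\le c$, then some $\pi\in\Pi_{\rm dm}$ has $F(\pi)=F^\star$ and $G(\pi)\le c$.*

*Proof.* If $F^\star=\infty$, take a minimizer of $G$ in $\Pi_{\rm dm}$. Otherwise write $F=F^\star+R$ as in Lemma 3.1, so that $R(\pi_n)\to0$. Let $g_k$ be the costs of $G$. For $m\in\{1,2,\dots,\infty\}$, let $Q_k^m$ and $J_k^m$ be given by (2) with the regular stage costs $g_k+mr_k$ and the terminal cost $g_N$. For finite $m$, Lemma 3.1 gives $J_0^m(s_0)\le G(\pi_n)+mR(\pi_n)$. Letting $n\to\infty$, we get $J^m_0(s_0)\le c$.

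We claim that $J_k^m\uparrow J_k^\infty$ pointwise as $m\to\infty$. This is trivial for $k=N$. If it holds for $k+1$, then $Q_k^m\uparrow Q_k^\infty$ by monotone convergence. Fix $s$ and let $a=\lim_mJ_k^m(s)\le J_k^\infty(s)$. The sets $\{u:Q_k^m(s,u)\le a\}$, $m<\infty$, are non-empty, compact and nested, so they share a point $u$. Hence $J_k^\infty(s)\le Q_k^\infty(s,u)\le a$, which proves the claim.

Thus $J_0^\infty(s_0)\le c$. Lemma 3.1 for $m=\infty$ now gives $\pi\in\Pi_{\rm dm}$ with $G(\pi)+\infty\cdot R(\pi)\le c$. Therefore $R(\pi)=0$ and $G(\pi)\le c$. ∎

#### 2) Realization of Mixed Policies

Problem (3) is posed over $\Pi$, so we must check that the mixture we construct is admissible. This is an elementary case of Kuhn's construction [15].

**Lemma 3.3 (Mixtures are Causal).** *A mixture of $\pi^+,\pi^-\in\Pi_{\rm dm}$ with weights $p$ and $1-p$ has the trajectory law of a policy in $\Pi$.*

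*Proof.* Let $\tau$ be the first time $j$ at which the prescribed inputs $\mu_j^+(s_j)$ and $\mu_j^-(s_j)$ differ, with $\tau=\infty$ if there is none. At time $k\le\tau$, apply $\mu_k^+(s_k)$ with probability $p$ and $\mu_k^-(s_k)$ otherwise. At time $k>\tau$, follow $\pi^+$ if $u_\tau=\mu_\tau^+(s_\tau)$ and $\pi^-$ otherwise. These rules are Borel kernels given the history. They are the conditional laws of $u_k$ under the mixture, because the history up to $x_\tau$ does not depend on which policy was drawn, and $u_\tau$ reveals the draw. ∎

#### 3) Equivalence of Problems

**Theorem 3.4 (Equivalence of Problems (3) and (5)).** *Let Assumption 1 hold and let (5) be feasible. Then its minimum is attained, say at $\lambda^\star$, and there is a $\lambda^\star$-optimal mixture $\pi^\star$ of at most two policies in $\Pi_{\rm dm}$ such that*
$$V(\pi^\star)\ge\alpha,\qquad C(\pi^\star)=q(\lambda^\star)=\max_{\lambda\ge0}q(\lambda).$$
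*The policy $\pi^\star$ solves (3), and it is also optimal among the mixed policies with safety at least $\alpha$.*

*Proof.* Let $\lambda^\star$ be the infimum in (5) and let $F=L_{\lambda^\star}$. Since $0\le V\le1$, changing $\lambda$ by $\varepsilon$ changes $L_\lambda$, and hence $L_\lambda^\star$, by at most $|\varepsilon|$. So if $\pi_n$ is $\lambda_n$-optimal and $\lambda_n\to\lambda^\star$, then $F(\pi_n)\to F^\star$.

*From above.* Take $\lambda_n\to\lambda^\star$ feasible for (5), with $\lambda_n$-optimal policies $\pi_n$ satisfying $V(\pi_n)\ge\alpha$. Lemma 3.2 with $G=1-V$ gives a $\lambda^\star$-optimal $\pi^+\in\Pi_{\rm dm}$ with $V(\pi^+)\ge\alpha$. In particular, $\lambda^\star$ is feasible for (5). If $\lambda^\star=0$, put $\pi^\star=\pi^+$.

*From below.* If $\lambda^\star>0$, take $0\le\lambda_n<\lambda^\star$ tending to $\lambda^\star$, and $\lambda_n$-optimal policies $\pi_n\in\Pi_{\rm dm}$ from Lemma 3.1. By the definition of $\lambda^\star$, we have $V(\pi_n)<\alpha$. Lemma 3.2 with $G=V$ gives a $\lambda^\star$-optimal $\pi^-\in\Pi_{\rm dm}$ with $V(\pi^-)\le\alpha$. Let $\pi^\star$ be a mixture of $\pi^+$ and $\pi^-$ with $V(\pi^\star)=\alpha$.

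In both cases $\pi^\star$ is $\lambda^\star$-optimal, $V(\pi^\star)\ge\alpha$, and $\lambda^\star(\alpha-V(\pi^\star))=0$. Hence $C(\pi^\star)=q(\lambda^\star)$. By (4), $\lambda^\star$ maximizes $q$, and no policy with safety at least $\alpha$ costs less than $\pi^\star$. By Lemma 3.3, $\pi^\star$ is realized in $\Pi$. ∎

Theorem 3.4 contains [1, Theorem 3.9], in which attainment of the minimum in (5) is a hypothesis. It needs neither Slater's condition nor finiteness of the expected costs.

**Remark 3.5.** When $L^\star_{\lambda^\star}<\infty$, the proof constructs $\pi^+$ and $\pi^-$ explicitly. Solve (2) for $L_{\lambda^\star}$, keep only the minimizing inputs at each time and state, and then maximize or minimize safety by a second recursion. This is the recipe of [4, Proposition 4.5], obtained here without appeal to [1].

## IV. Feasibility and Boundary Solutions

By Lemma 3.1, the maximal safety $\overline V$ is attained, and (3) is feasible exactly when $\alpha\le\overline V$. Problem (5) may be infeasible at $\alpha=\overline V$, a border case discussed in [1]. Lemma 3.2 covers it as well.

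**Corollary 4.1 (Boundary Solutions).** *Let Assumption 1 hold, let $\alpha\le\overline V$, and suppose that some policy $\hat\pi$ with safety $\overline V$ has finite cost. Then a mixture of at most two policies in $\Pi_{\rm dm}$ solves (3), and its cost is $\sup_{\lambda\ge0}q(\lambda)$.*

*Proof.* By Theorem 3.4, we may assume that (5) is infeasible. Let $c=\sup_\lambda q(\lambda)$, which is at most $C(\hat\pi)<\infty$ by (4). For each integer $n\ge1$, let $\pi_n\in\Pi_{\rm dm}$ be $n$-optimal. Then $V(\pi_n)<\alpha$, so $C(\pi_n)\le q(n)\le c$. Also, $L_n(\pi_n)\le L_n(\hat\pi)$ gives $\overline V-V(\pi_n)\le C(\hat\pi)/n\to0$. Lemma 3.2 with $F=1-V$ and $G=C$ yields $\pi\in\Pi_{\rm dm}$ with $V(\pi)=\overline V$ and $C(\pi)\le c$. By (4), $\pi$ is optimal and $C(\pi)=c$. ∎

## V. Example

The following example shows why a limit argument such as Lemma 3.2 is needed.

**Example 1 (A Non-Compact Input Set).** Let $N=1$, $\alpha=3/4$ and $\mathcal U=[0,1/2)\cup\{1\}$. The initial state is safe, and under input $u$ the next state is safe with probability $u$. The input costs $u^2$ for $u<1/2$ and $3/4$ for $u=1$, and there is no terminal cost. All of Assumption 1 holds except compactness.

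For $\lambda<1$, the unique minimizer of $C-\lambda V$ is $u=\lambda/2$. For $\lambda\ge1$, it is $u=1$. So the Lagrangian attains its minimum for every $\lambda$, the cost and safety of the minimizer are monotone in $\lambda$, and the cost–safety pairs of mixed policies form a convex set. The minimum in (5) is attained at $\lambda^\star=1$.

However, the only $\lambda^\star$-optimal policy costs $3/4$. Playing $u=1$ with probability $3/4$ and $u=0$ otherwise is feasible and costs $9/16$. The conclusion of Theorem 3.4 therefore fails, because the policy $\pi^-$ does not exist.

## VI. Conclusions and Future Works

Under the assumptions of [1], the equivalence of the joint chance constrained problem and its bilevel form follows from two backward inductions, one for the regret identity and one for an increasing limit of costs. These also supply the existence of an optimal policy and its description as a mixture of two deterministic Markov policies on the augmented state. We have treated one constraint and a finite horizon. It would be interesting to know whether penalizing the regret gives equally short proofs of the more general results in [7]–[9].
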